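# A RANDOMIZED PATTERN SEARCH FILTER METHOD WITH COORDINATE DIRECTIONS FOR LIPSCHITZ CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern search filter method of Audet and Dennis guarantees optimality conditions only on a cone determined by its polling directions. We modify the method so that this restriction disappears, although it moves only along the $2n$ coordinate directions and only compares function values. The POLL step becomes a random walk, on several mesh sizes, in a level set of the objective and the constraint violation. The starting point must be interior to the domain where the functions can be evaluated, with bounded violation nearby, but it may be infeasible. With probability one, every limit point of the returned points near which the functions are Lipschitz is either an infeasible Clarke stationary point of the violation or a Clarke Fritz John point. For suitable tolerances, the latter is a Karush-Kuhn-Tucker point under quasinormality, which allows equality constraints. For Lipschitz functions on a polyhedron, with a bounded objective, a $(\delta,\varepsilon)$-approximate version of this alternative in the sense of Goldstein is reached with any fixed probability below one in $\tilde O(n^6\delta^{-1}\varepsilon^{-3})$ evaluations.

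**Key words.** Pattern search algorithm, filter algorithm, nonsmooth constrained optimization, random walk, evaluation complexity.

**AMS subject classifications.** 90C30, 90C56, 65K05, 60J10

## 1. Introduction.

We study the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad C(x)\le 0, \tag{1.1}$$

where $f:X\to\mathbb R$ and $C=(c_1,\dots,c_m)^T:X\to\mathbb R^m$ are black boxes. The set $X\subset\mathbb R^n$ consists of the points where an evaluation is permitted and succeeds. It need only be known through a membership test. An equality constraint is written as two inequalities. The constraint violation is $h(x)=\|C(x)_+\|$, and $\Omega=\{x:C(x)\le0\}$. Norms are Euclidean, and $B(x,r)$ is a closed ball.

Audet and Dennis [1] treat (1.1) on a full dimensional polyhedron by combining pattern search with a filter. Their main results concern limits $\hat x$ of refining subsequences. If $f$ is Lipschitz near $\hat x$, its Clarke derivatives are nonnegative along certain refining and limit directions [1, Theorem 5.9]. If $f$ is strictly differentiable at $\hat x$, then $-\nabla f(\hat x)$ lies in the polar of the convex cone $C_f$ generated by these directions [1, Proposition 6.7]. This yields first order optimality when $C_f$ contains the contingent cone of the feasible region. Their algorithm does not enforce that inclusion, and it can converge to a nonstationary point of a smooth problem [1, Section 7.3].

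Full first order conditions have been obtained in two ways. For smooth constraints, one can approximate their gradients within a filter method [12], or use an augmented Lagrangian or a penalty-barrier function [21, 9]. For Lipschitz functions, one uses an asymptotically dense set of directions. This is done in mesh adaptive direct search (MADS) [2], the progressive barrier [3, 4], and exact penalty linesearch methods [16]. Density alone says little about cost, because a cone of descent directions can have measure exponentially small in $n$. The recent complexity bound for nonsmooth direct search in [24] accordingly includes the cost of hitting a spherical cap.

Polynomial bounds for Goldstein's approximate stationarity [17] are known for methods that use more information. With subgradients, Zhang et al. [25] obtain the order $\delta^{-1}\varepsilon^{-3}$. Grimmer and Jia [18] extend it to Fritz John and Karush-Kuhn-Tucker (KKT) points under Lipschitz inequality constraints, and theirs is the closest complexity result to ours. Without constraints, gradients of a smoothed objective can be estimated from differences of function values [22, 20], or from noisy comparisons whose known law reveals those differences [10]. Deterministic methods need exponentially many oracle calls in $n$ [19, 14].

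We show that the coordinate directions suffice, both for full Clarke conditions and for a polynomial bound. Throughout, the starting point is interior to $X$ and $h$ is bounded near it. The method has the following properties.

- Apart from an optional SEARCH, each new trial point differs from an earlier one in a single coordinate. The directions need not conform to $X$ or to $\Omega$.
- Values of $f$ and $h$ are only compared. No derivative, multiplier or penalty parameter is estimated.
- If $f$ is bounded on the nearly feasible points, polynomially many evaluations give, with prescribed probability, a point admitting no cone of uniform improvement (Theorem 5.5 and Corollary 6.1). This requires no continuity. For Lipschitz functions on a polyhedron, it implies a Goldstein Fritz John condition or approximate stationarity of $h$ (Corollary 6.2).
- Almost surely, each limit point of the returned points near which $f$ and $C$ are Lipschitz is Clarke stationary for $h$ (Theorem 6.4). If $h$ vanishes there, it is a Fritz John point (Theorem 6.5). For suitable tolerances and under quasinormality, it is a KKT point (Corollary 6.6). These conditions are informative when $X$ has a hypertangent at the limit, as a full dimensional polyhedron always does.

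We know of no published method with a fixed finite set of directions that has these guarantees. The example in [1, Section 7.3] rules them out for the algorithm class of [1] as it stands. We change its POLL step, the values stored in its filter, and its mesh update.

Several ingredients come from other fields. Accepting every move that respects a threshold is the idea of Dueck's heuristics [15], and Bertsimas and Vempala [8] optimize by random walks in convex sets. Multiscale walks and coordinate moves are analyzed for convex bodies in [23]. Our level sets are not convex, and we do not prove that the walk mixes. Instead we borrow from Balasubramanian et al. [5] the principle that a time-averaged law has small Fisher information without any mixing assumption. We combine a discrete form of it with a path argument of the kind used in [13].

Sections 2 and 3 introduce the moves and the filter, and Section 4 states the algorithm. Section 5 analyzes the walk. Section 6 derives the complexity bounds and the optimality conditions. Section 7 gives examples and discusses limitations.

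## 2. Pattern search on several mesh sizes.

**2.1. Parameters.** A run of the algorithm depends on a radius $\delta>0$, an aperture $\theta\in(0,1]$, a feasibility tolerance $\eta\ge0$, and a number of iterations $K\ge1$. Put $M=2\sqrt n/\theta$, and let $J$ be the least positive integer such that

$$2^J\ge 100\,(12MJ)^n. \tag{2.1}$$

Then $J\ge7$ and $J=O(n\log(2n/\theta))$. Define

$$\ell=\frac{\delta}{2J},\qquad \Delta=\frac{\ell}{2^{J+1}M},\qquad \tau=(2^J-1)\Delta,$$

$$T=\lceil100\,nM^2J^3\rceil,\qquad R=\lceil7\log(3K)\rceil,$$

where logarithms are natural. These choices give

$$\ell/4\le M\tau\le\ell/2,\qquad \sqrt n\,\Delta\le\sqrt n\,\tau\le\ell/4,\qquad \ell\le\delta/2. \tag{2.2}$$

The mesh around a point $p$ is $p+\Delta\mathbb Z^n$. A *poll move* is one of the $2nJ$ vectors

$$\pm2^j\Delta e_i,\qquad 1\le i\le n,\quad 0\le j<J,$$

where $e_i$ is the $i$th coordinate vector. We write $U=[-1,1]^n$.

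**2.2. Scatters and walks.** Poll moves are combined in two ways. All random draws are independent.

A *scatter* from $p$ makes one move $\pm2^j\Delta e_i$ for each pair $(i,j)$ in turn, with a uniformly random sign, and accepts all these moves. Its endpoint is uniformly distributed on

$$Q(p)=p+\Delta\{\pm1,\pm3,\dots,\pm(2^J-1)\}^n.$$

This set has $2^{nJ}$ points, and $Q(p)\subset p+\tau U\subset B(p,\ell/4)$.

For a set $Y\subset\mathbb R^n$, a *walk in $Y$ about $p$* starts at a point of $Y\cap Q(p)$. Its number of steps is drawn uniformly from $\{0,\dots,T-1\}$. At each step, a uniformly chosen poll move is added to the current point $y$, giving a trial point $y'$. If $y'\in Y\cap B(p,\delta)$, the walk moves to $y'$ with probability $\min\{1,\pi(y')/\pi(y)\}$, where

$$\pi(y)=\exp(-\|y-p\|/\ell).$$

In all other cases it stays at $y$. This Metropolis rule keeps the walk near $p$, and the weight $\pi$ does not involve the problem functions.

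## 3. A filter of records.

As in [1], let $h_X$ equal $h$ on $X$ and $+\infty$ elsewhere. The algorithm also assigns the objective value $+\infty$ to trial points outside $X$.

A walk confined to points at least as good as $p$ may be unable to leave $p$. We therefore store the worst values observed close to $p$. To *test* $p$, perform $R$ scatters from it, with endpoints $z_1,\dots,z_R$, and set

$$\bar h=\max\{\eta,h_X(p),h_X(z_1),\dots,h_X(z_R)\},\qquad \bar f=\max\{f(p),f(z_1),\dots,f(z_R)\}.$$

The triple $(p,\bar h,\bar f)$ is a *record*. The *filter* consists of the records of the current run whose pairs $(\bar h,\bar f)$ are not dominated. The *incumbent* is the record with lexicographically least $(\bar h,\bar f)$, the oldest being chosen in a tie. It is thus the best record with $\bar h=\eta$ if there is one, and a least infeasible record otherwise. These cases correspond to the two kinds of poll center in [1]. The other filter elements are available to the SEARCH, but the analysis does not use them.

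The *level set* of a record is

$$Y=\begin{cases}\{y:h_X(y)\le\bar h\}&\text{if }\bar h>\eta,\\ \{y:h_X(y)\le\eta,\ f(y)\le\bar f\}&\text{if }\bar h=\eta.\end{cases}\tag{3.1}$$

The record is *sound* if $Y$ contains at least half of the points of $Q(p)$.

LEMMA 3.1. *A test produces an unsound record with probability at most $2(3/4)^R$.*

*Proof.* For $g\in\{h_X,f\}$, let $g^*$ be the least value, possibly infinite, such that $g\le g^*$ on at least three quarters of $Q(p)$. A scatter endpoint satisfies $g<g^*$ with probability less than $3/4$. Hence, with probability at least $1-2(3/4)^R$, both $\bar h\ge h_X^*$ and $\bar f\ge f^*$. Each of the conditions $h_X\le\bar h$ and $f\le\bar f$ then excludes at most a quarter of $Q(p)$. ∎

## 4. A pattern search filter algorithm with a walking poll.

**4.1. Description of the algorithm.** One run proceeds as follows.

> **Algorithm 4.1.**
>
> - INITIALIZATION: Given $x_0,\delta,\theta,\eta,K$, test $x_0$ and put its record in the filter.
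> - For $k=0,\dots,K-1$:
>   - DEFINITION OF THE INCUMBENT: Let $(p_k,\bar h_k,\bar f_k)$ be the incumbent, and let $Y_k$ be its level set.
>   - SEARCH STEP (optional): Evaluate finitely many points chosen by any deterministic rule from the history, and test at most one point, old or new.
>   - POLL STEP: Scatter once from $p_k$. If the endpoint is in $Y_k$, start from it a walk in $Y_k$ about $p_k$, and test the final point of the walk.
>   - FILTER UPDATE: Add the new records and remove the dominated ones.
> - OUTPUT: Return $(p_k,\bar h_k,\bar f_k)$ for an index $k$ drawn uniformly from $\{0,\dots,K-1\}$.

Any lexicographic improvement changes the incumbent, so there is no sufficient decrease condition. Apart from the exploratory evaluations of the SEARCH, a run uses at most

$$K(T+nJ)+(2K+1)(nJR+1) \tag{4.1}$$

evaluations. Here an evaluation is a membership test for $X$ together with a call to $f$ and $C$. The count includes the intermediate points of the scatters, although their values are never needed.

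**4.2. Infinite refinement of the mesh.** To obtain limit points, perform runs $s=1,2,\dots$ with the same $x_0$ and with parameters $\delta_s,\theta_s\in(0,1]$, $\eta_s\ge0$ and $K_s$ such that

$$\delta_s\to0,\qquad\theta_s\to0,\qquad\eta_s\to0,\qquad\sum_s\frac{J_s}{\theta_s\delta_sK_s}<\infty. \tag{4.2}$$

One choice is $\delta_s=4^{-s}$, $\theta_s=\eta_s=2^{-s}$ and $K_s=16^sJ_s$. Let $x_s$ be the point returned by run $s$. The SEARCH may use all earlier runs, for instance by testing the previous incumbent again. If the trial points stay in a compact set, as assumed in [1], then $\{x_s\}$ has limit points.

## 5. Background for optimality results.

**5.1. Clarke's derivatives and improvable points.** We call a function on $X$ Lipschitz near $\hat x\in\operatorname{cl}X$ if it is locally the restriction of a Lipschitz function on a neighborhood of $\hat x$ in $\mathbb R^n$. We fix any such extension. Clarke's derivative $g^\circ(\hat x;v)$ and generalized gradient $\partial g(\hat x)$ refer to it [11]. Recall from [1, Definition 5.2 and Lemma 5.3] that

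$$g^\circ(\hat x;v)=\max_{\xi\in\partial g(\hat x)}\xi^Tv=\limsup_{y\to\hat x,\ d\to v,\ t\downarrow0}\frac{g(y+td)-g(y)}t. \tag{5.1}$$

A vector $v$ is *hypertangent* to $X$ at $\hat x$ if, for some $\alpha>0$, we have $y+td\in X$ whenever $y\in X\cap B(\hat x,\alpha)$, $d\in B(v,\alpha)$ and $0<t\le\alpha$. The hypertangents form an open convex cone, whose polar we denote by $N_X(\hat x)$.

If $\hat x\in X$ and a hypertangent exists, then $N_X(\hat x)$ is Clarke's normal cone [11, Theorem 2.4.8]. In particular, it is the usual normal cone when $X$ coincides near $\hat x$ with a full dimensional polyhedron. If no hypertangent exists, then $N_X(\hat x)=\mathbb R^n$.

LEMMA 5.1. *Let $g_1,\dots,g_r$ be Lipschitz near $\hat x$, and suppose that*

$$0\notin\operatorname{co}\big(\partial g_1(\hat x)\cup\dots\cup\partial g_r(\hat x)\big)+N_X(\hat x).$$

*Then there are a unit vector $v$ and $\alpha>0$ such that*

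$$y+td\in X\quad\text{and}\quad g_i(y+td)\le g_i(y)-\alpha t\quad(1\le i\le r)$$

*for all $y\in X\cap B(\hat x,\alpha)$, $d\in B(v,\alpha)$ and $0<t\le\alpha$.*

*Proof.* The hypothesis forces $N_X(\hat x)\ne\mathbb R^n$, so hypertangents exist. The set in the hypothesis is closed and convex. Separating it strictly from the origin gives $v$ in the polar of $N_X(\hat x)$ with $g_i^\circ(\hat x;v)<0$ for every $i$. This polar is the closure of the hypertangent cone. After a small perturbation and a rescaling, $v$ is therefore a unit hypertangent with the same strict inequalities. Now apply (5.1). ∎

The next definition describes such a cone of directions at the scale of one run. It requires no continuity.

DEFINITION 5.2. *Fix $\delta,\theta,\eta$, and let $\varepsilon>0$. A point $p\in X$ is $\varepsilon$-improvable if there is a unit vector $v$ such that, for all $y\in X\cap B(p,\delta)$, $d\in B(v,\theta)$ and $0<t\le\delta$:*

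(a) *$y+td\in X$ and $h(y+td)\le\max\{\eta,\ h(y)-\varepsilon t\}$;*

(b) *if $h(p)\le\eta$ and $h(y)\le\eta$, then $f(y+td)\le f(y)-\varepsilon t$.*

**5.2. Walks in sets that are stable under a cone.** The following proposition is the main step of the analysis. Its cone is unknown to the walk and need not contain any coordinate direction.

PROPOSITION 5.3. *Let $Y\subset\mathbb R^n$ contain at least half of $Q(p)$. Suppose that some $q\in\mathbb Z^n$ with $\|q\|\le2M$ satisfies*

$$y+\sigma(q+U)\subset Y\qquad\text{for all }y\in Y\cap B(p,\delta),\quad 0\le\sigma\le\tau. \tag{5.2}$$

*Then a walk in $Y$ about $p$, started uniformly on $Y\cap Q(p)$, ends in $(Y\cap B(p,\delta))+\tau q$ with probability at least $1/6$.*

*Proof.* The walk is a Markov chain on the finite set $S=Y\cap B(p,\delta)\cap(p+\Delta\mathbb Z^n)$. Call $\{y,y'\}\subset S$ an edge of type $(i,j)$ if $y'-y=\pm2^j\Delta e_i$. On every edge, the transition matrix $P$ satisfies

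$$\pi(y)P(y,y')=\frac{\min\{\pi(y),\pi(y')\}}{2nJ}. \tag{5.3}$$

Thus $P$ is reversible with respect to $\pi$. If the law after $t$ steps is written as $\pi u_t$, then $u_{t+1}=Pu_t$. The law of the final point is $\nu=\pi u$, where $u=T^{-1}\sum_{t=0}^{T-1}u_t$.

*Step 1: a density bound.* On $Q(p)$ we have $\pi\ge e^{-1/4}$. Hence $u_0\le2e^{1/4}2^{-nJ}\le\bar u$, where $\bar u=3\cdot2^{-nJ}$. Since $P$ is stochastic, $0\le u\le\bar u$.

We have $\delta/\Delta=4MJ2^J$, so the number of mesh points in $B(p,\delta)$ is at most

$$W=(3\delta/\Delta)^n=(12MJ)^n2^{nJ}.$$

By (2.1),

$$\bar uW\le0.03\cdot2^J. \tag{5.4}$$

*Step 2: most of the mass lies in a core.* Outside $B(p,\delta/2)$ we have $\pi\le e^{-J}$. The $\nu$-mass there is at most $\bar uWe^{-J}\le0.03$.

Split $S\cap B(p,\delta/2)$ into the set $A$ of points $y$ with $y+\Delta U\subset Y$ and the remaining set $Z$. For $y\in Z$ and an integer $1\le k<2^J$, condition (5.2) gives

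$$y+k\Delta q+\Delta U\subset y+k\Delta(q+U)\subset Y,$$

so $y+k\Delta q\notin Z$. The $2^J$ sets $Z+k\Delta q$, $0\le k<2^J$, are therefore disjoint. They consist of mesh points of $B(p,\delta)$, because $\tau\|q\|\le\ell\le\delta/2$. Thus $|Z|\le2^{-J}W$, and $\nu(Z)\le0.03$ by (5.4). It follows that

$$\nu(A)\ge0.94. \tag{5.5}$$

*Step 3: the density varies little along edges.* For functions $\phi,\psi$ on $S$, reversibility gives

$$\mathcal E(\phi,\psi):=\sum_{y\in S}\pi(y)(\phi-P\phi)(y)\,\psi(y)=\sum_{\{y,y'\}}\pi(y)P(y,y')\big(\phi(y)-\phi(y')\big)\big(\psi(y)-\psi(y')\big),$$

where the last sum is over the edges. Put $c=1/(100W)$ and $\psi=\log(1+u/c)$. By (5.4) and $J\ge7$,

$$0\le\psi\le\log(1+3\cdot2^J)\le J.$$

Since $u-Pu=(u_0-u_T)/T$, and $\pi u_0$ and $\pi u_T$ are probability laws, we get $\mathcal E(u,\psi)\le J/T$.

For $a,b>0$, the Cauchy-Schwarz inequality applied to $\int_b^at^{-1/2}dt$ yields

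$$4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b).$$

Hence $g=\sqrt{u+c}$ satisfies $\mathcal E(g,g)\le J/(4T)$. Let $E_{ij}$ be the sum of $\min\{\pi(y),\pi(y')\}(g(y)-g(y'))^2$ over the edges of type $(i,j)$. By (5.3),

$$\sum_{i,j}E_{ij}=2nJ\,\mathcal E(g,g)\le\frac{nJ^2}{2T}. \tag{5.6}$$

*Step 4: one path that can be followed from every point of $A$.* As $\lambda$ increases from $0$ to $1$, follow the integer vector with components $\operatorname{sign}(q_i)\lfloor\lambda|q_i|\rfloor$, performing simultaneous jumps one at a time. This gives a staircase from $0$ to $q$ with exactly $|q_i|$ unit steps in coordinate $i$. Each of its vertices $\zeta$ lies in $\lambda q+U$ for some $\lambda\in[0,1]$.

For $j=0,\dots,J-1$, concatenate the scaled staircases with vertices

$$z=(2^j-1)\Delta q+2^j\Delta\zeta.$$

The result is a path from $0$ to $\tau q$ with $|q_i|$ moves of type $(i,j)$. It is monotone in each coordinate, so every vertex satisfies $\|z\|\le\tau\|q\|\le\ell$.

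For a vertex $z$ of the $j$th staircase, put $\sigma=(2^j-1+2^j\lambda)\Delta\in[0,\tau]$. Since $2^j\Delta\le\sigma+\Delta$,

$$z\in\sigma q+(\sigma+\Delta)U=\Delta U+\sigma(q+U).$$

If $y\in A$, then $y+\Delta U\subset Y\cap B(p,\delta)$ by (2.2), and (5.2) gives $y+z\in Y$. Together with $\|z\|\le\ell$, this shows that

$$y+z\in S\quad\text{and}\quad\pi(y)\le e\,\pi(y+z)\qquad\text{for all }y\in A\text{ and all vertices }z. \tag{5.7}$$

*Step 5: transport of the mass.* Write $\|\phi\|_A^2=\sum_{y\in A}\pi(y)\phi(y)^2$. Let $z,z'$ be consecutive vertices of the path, joined by a move of type $(i,j)$. Distinct points $y\in A$ give distinct edges $\{y+z,y+z'\}$, so (5.7) implies

$$\|g(\cdot+z)-g(\cdot+z')\|_A^2\le eE_{ij}.$$

The triangle inequality along the path, the Cauchy-Schwarz inequality and (5.6) now give

$$\|g-g(\cdot+\tau q)\|_A\le\sqrt e\sum_{i,j}|q_i|\sqrt{E_{ij}}\le\Big(eJ\|q\|^2\,\frac{nJ^2}{2T}\Big)^{1/2}\le\sqrt{0.02\,e}<0.24.$$

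By (5.5), $\|g\|_A\ge\sqrt{0.94}>0.96$. Using (5.7) once more,

$$0.72^2\le\|g(\cdot+\tau q)\|_A^2\le e\big(\nu(A+\tau q)+cW\big).$$

Therefore $\nu(A+\tau q)\ge0.72^2/e-0.01>1/6$. ∎

**5.3. Progress of the incumbents.** Fix $\varepsilon>0$ and put $\gamma=\varepsilon\delta/(8J)$. We say that iteration $k$ *makes progress* in either of two cases:

- $\bar h_k>\eta$ and $\bar h_{k+1}\le\max\{\eta,\bar h_k-\gamma\}$;
- $\bar h_k=\eta$ and $\bar f_{k+1}\le\bar f_k-\gamma$.

The numbers $\varepsilon$ and $\gamma$ occur only in the analysis.

LEMMA 5.4. *Suppose that the incumbent at iteration $k$ is sound, that $\bar h_k<\infty$, and that $p_k$ is $\varepsilon$-improvable. Given the past, iteration $k$ makes progress with probability at least $1/12$.*

*Proof.* Let $v$ be as in Definition 5.2, and let $q$ be a nearest integer vector to $Mv$. For $\xi\in U$,

$$\|q+\xi-Mv\|\le\tfrac32\sqrt n\le\theta M.$$

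Thus $(q+\xi)/M\in B(v,\theta)$, and $\|q\|\le2M$.

Since $\bar h_k<\infty$, we have $Y_k\subset X$. Take $y\in Y_k\cap B(p_k,\delta)$, $0<\sigma\le\tau$ and $y'\in y+\sigma(q+U)$. Definition 5.2 with $t=M\sigma\le\delta$ gives

$$h_X(y')\le\max\{\eta,\bar h_k-\varepsilon M\sigma\},\qquad\text{and}\qquad f(y')\le\bar f_k-\varepsilon M\sigma\ \text{ if }\bar h_k=\eta. \tag{5.8}$$

For the second inequality, note that $\bar h_k=\eta$ implies $h(p_k)\le\eta$ and $h(y)\le\eta$. In particular $y'\in Y_k$, so (5.2) holds.

The scatter of the POLL step ends in $Y_k$ with probability at least $1/2$. Conditionally on this event, its endpoint is uniform on $Y_k\cap Q(p_k)$. By Proposition 5.3, with overall probability at least $1/12$ the POLL step tests a point $y+\tau q$ with $y\in Y_k\cap B(p_k,\delta)$.

This point and all of $Q(y+\tau q)$ lie in $y+\tau(q+U)$. Every value entering the new record thus satisfies (5.8) with $\sigma=\tau$. By (2.2), $\varepsilon M\tau\ge\varepsilon\ell/4=\gamma$. The next incumbent is lexicographically at least as good as this record, so the iteration makes progress. ∎

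THEOREM 5.5. *Suppose that $B(x_0,\delta)\subset X$ and $h\le h_0$ on this ball. Let $\varepsilon>0$, $f_{\rm low}\le f_{\rm up}$, and $\Gamma=h_0+f_{\rm up}-f_{\rm low}$. Call a record $(p,\bar h,\bar f)$ bad if $p$ is $\varepsilon$-improvable and, in addition, either $\bar h>\eta$ or $\bar f\in[f_{\rm low},f_{\rm up}]$. Then Algorithm 4.1 returns a bad record with probability at most*

$$\frac1K\Big(25+\frac{96\,J\,\Gamma}{\varepsilon\delta}\Big).$$

*Proof.* The values $\bar h_k$ are nonincreasing, and $\bar h_0\le\max\{\eta,h_0\}$. Hence at most $1+h_0/\gamma$ iterations with $\bar h_k>\eta$ make progress.

Once $\bar h_k=\eta$, this equality persists and $\bar f_k$ is nonincreasing. From then on, at most $1+(f_{\rm up}-f_{\rm low})/\gamma$ iterations with $\bar f_k\in[f_{\rm low},f_{\rm up}]$ make progress. In total, at most $2+\Gamma/\gamma$ iterations with a bad incumbent make progress.

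By Lemma 5.4, the expected number of iterations whose incumbent is both sound and bad is at most $12(2+\Gamma/\gamma)$. The output is therefore sound and bad with probability at most $12(2+\Gamma/\gamma)/K$.

A run performs at most $2K+1$ tests, and $(3/4)^R\le(3K)^{-2}$. By Lemma 3.1, the probability that any record is unsound is at most $2(2K+1)/(9K^2)\le1/K$. Adding the two bounds proves the theorem. ∎

## 6. Optimality conditions for the method.

We first treat a single run. We then consider limit points, beginning with the constraint violation.

**6.1. Results after finitely many evaluations.** The notation $\tilde O$ hides an absolute constant and powers of logarithms of the displayed quantities.

COROLLARY 6.1. *Suppose that $B(x_0,\delta)\subset X$, that $h\le h_0$ on this ball, and that $f_{\rm low}\le f\le f_{\rm up}$ on $\{x\in X:h(x)\le\eta\}$. Let $\Gamma=h_0+f_{\rm up}-f_{\rm low}$, $\varepsilon>0$, $\beta\in(0,1)$, and*

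$$K=\Big\lceil\frac1\beta\Big(25+\frac{96J\Gamma}{\varepsilon\delta}\Big)\Big\rceil.$$

*With probability at least $1-\beta$, the returned point is not $\varepsilon$-improvable. Apart from exploratory SEARCH evaluations, the run uses*

$$\tilde O\Big(\frac{n^6}{\beta\,\theta^2}\Big(1+\frac{\Gamma}{\varepsilon\delta}\Big)\Big)$$

*evaluations. If $h_0\le\eta$, the bound $f\le f_{\rm up}$ is needed only on $B(x_0,\delta)$.*

*Proof.* Every record with $\bar h=\eta$ has $\bar f\in[f_{\rm low},f_{\rm up}]$, so Theorem 5.5 gives the probability. The count follows from (4.1), since $J=\tilde O(n)$ and $T=\tilde O(n^5/\theta^2)$. If $h_0\le\eta$, then $\bar h_0=\eta$, and $\bar f_k\le\bar f_0\le f_{\rm up}$ for every $k$ under the weaker assumption. ∎

We now express this conclusion in terms of generalized gradients. Suppose that $X=\{x:a_j^Tx\le b_j\text{ for all }j\}$ is a polyhedron, possibly $\mathbb R^n$. Suppose also that $f$ and $h$ are $L$-Lipschitz on $\mathbb R^n$, and scale the linear constraints so that $\|a_j\|=L$. For $p\in X$, let $G(p)$ be the convex hull of the following vectors:

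- the elements of $\partial h(y)$, for $y\in B(p,3\delta)$ with $h(y)>\eta$;
- the $a_j$ whose hyperplanes $a_j^Tx=b_j$ meet $B(p,3\delta)$;
- provided that $h(p)\le\eta$, the elements of $\partial f(y)$, for $y\in B(p,3\delta)$.

When $h(p)\le\eta$, a short vector in $G(p)$ expresses a Goldstein Fritz John condition of the kind introduced in [18]. When $h(p)>\eta$, it expresses approximate stationarity of $h$ on $X$.

COROLLARY 6.2. *In this setting, let the hypotheses of Corollary 6.1 hold with $\varepsilon\le L$ and $\theta=\varepsilon/L$. With probability at least $1-\beta$, the returned point $p$ satisfies $\operatorname{dist}(0,G(p))<2\varepsilon$. The evaluation count is*

$$\tilde O\Big(\frac{n^6L^2}{\beta\,\varepsilon^2}\Big(1+\frac\Gamma{\varepsilon\delta}\Big)\Big).$$

*Proof.* It suffices to show that $p$ is $\varepsilon$-improvable when $\operatorname{dist}(0,G(p))\ge2\varepsilon$. In that case, projecting the origin onto the closure of $G(p)$ gives a unit vector $v$ with $\xi^Tv\le-2\varepsilon$ for all $\xi\in G(p)$. Since $\|\xi\|\le L$, we get $\xi^Td\le-\varepsilon$ for all $d\in B(v,\theta)$.

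Take $y,d,t$ as in Definition 5.2. The segment from $y$ to $y+td$ lies in $B(p,3\delta)$. It stays in $X$, since $a_j^Td<0$ for every hyperplane that it could meet.

By (5.1), the derivative of $t'\mapsto h(y+t'd)$ is at most $-\varepsilon$ at almost every $t'\in[0,t]$ where its value exceeds $\eta$. This function therefore cannot cross the level $\eta$ upwards, and it decreases at rate at least $\varepsilon$ while above that level. This proves (a). If $h(p)\le\eta$, the derivative of $t'\mapsto f(y+t'd)$ is at most $-\varepsilon$ almost everywhere, which proves (b). ∎

REMARK: Suppose that every convex combination of vectors of the first two kinds has norm at least $\kappa>2\varepsilon$. Then the conclusion forces $h(p)\le\eta$. Moreover, the total weight $\lambda$ of the objective gradients satisfies $(1-\lambda)\kappa-\lambda L<2\varepsilon$. Dividing by $\lambda$ gives an approximate KKT condition with residual at most $2\varepsilon(\kappa+L)/(\kappa-2\varepsilon)$.

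**6.2. Results for the constraint violation function.** For the rest of Section 6 we assume the following.

**(A)** The point $x_0$ is interior to $X$, the function $h$ is bounded near $x_0$, and $\{x_s\}$ is generated as in Section 4.2, with (4.2).

Improvability of $x_s$ always refers to the parameters of run $s$. Under (A), $x_s\in X$ for all large $s$.

LEMMA 6.3. *Under* (A), *the following holds with probability one. If a subsequence of $\{x_s\}$ converges to a point near which $f$ is bounded on $X$, then only finitely many of its terms $x_s$ are $\theta_s$-improvable.*

*Proof.* Fix a positive integer $b$. For all large $s$, Theorem 5.5 applies to run $s$, conditionally on the earlier runs, with a fixed $h_0$, with $\varepsilon=\theta_s$, and with $[f_{\rm low},f_{\rm up}]=[-b,b]$. The resulting probabilities are summable by (4.2). By the Borel-Cantelli lemma, almost surely only finitely many runs return a bad record. Intersect these events over all $b$.

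Now consider a subsequence as in the statement. If the record returned by run $s$ has $\bar h=\eta_s$, then $\bar f$ is the value of $f$ at a point of $X\cap B(x_s,\delta_s)$. Along the subsequence, these values eventually lie in one interval $[-b,b]$. For this $b$, every sufficiently late $\theta_s$-improvable term comes from a bad record. ∎

The remaining results hold on this single event, and hence simultaneously for all limit points. A limit point belongs to $\operatorname{cl}X$, and it belongs to $X$ if $X$ is closed near it.

THEOREM 6.4. *Under* (A), *with probability one, every limit point $\hat x$ of $\{x_s\}$ near which $f$ and $C$ are Lipschitz satisfies*

$$0\in\partial h(\hat x)+N_X(\hat x).$$

*If $x_0$ is feasible and $h$ is continuous at $x_0$, then also $h(\hat x)=0$.*

*Proof.* If $h(\hat x)=0$, then $\hat x$ minimizes $h$ and $0\in\partial h(\hat x)$. Suppose that $h(\hat x)>0$ and that the inclusion fails. Apply Lemma 5.1 to $h$. Along a subsequence converging to $\hat x$, we eventually have

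$$B(x_s,\delta_s)\subset B(\hat x,\alpha),\qquad\delta_s\le\alpha,\qquad\theta_s\le\alpha,\qquad h(x_s)>\eta_s.$$

Then part (a) of Definition 5.2 holds with $\varepsilon=\theta_s$, and part (b) is vacuous. This contradicts Lemma 6.3.

The last assertion follows from $h(x_s)\le\max\{\eta_s,\sup_{B(x_0,\delta_s)}h\}\to0$. ∎

**6.3. Results for the objective function.** The next theorem is the counterpart of [1, Theorem 5.9 and Proposition 6.7]. Its conclusion does not refer to the polling directions.

THEOREM 6.5. *Under* (A), *the following holds with probability one. Let $\hat x$ be any limit point of $\{x_s\}$ near which $f$ and $C$ are Lipschitz, with $h(\hat x)=0$.*

(i) *There are $\lambda\ge0$ and $\mu\in\mathbb R^m_+$, not both zero, such that*

$$0\in\lambda\,\partial f(\hat x)+\sum_{i=1}^m\mu_i\,\partial c_i(\hat x)+N_X(\hat x),\qquad\mu_ic_i(\hat x)=0\quad(1\le i\le m). \tag{6.1}$$

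(ii) *If $\eta_s>0$ and $\delta_s/\eta_s\to0$, the multipliers can be chosen so that, along a subsequence converging to $\hat x$, we have $c_i(x_s)>0$ for every $i$ with $\mu_i>0$.*

*Proof.* We work along a subsequence converging to $\hat x$.

(i) Let $I=\{i:c_i(\hat x)=0\}$. If no such multipliers exist, Lemma 5.1 applies to $f$ and the $c_i$, $i\in I$, and provides $v$ and $\alpha$. For large $s$, the other constraints are negative on $B(x_s,3\delta_s)$. Take $y,d,t$ as in Definition 5.2 with $p=x_s$. Then $y+td\in X$, $f(y+td)\le f(y)-\alpha t$, and

$$c_i(y+td)_+\le\big(c_i(y)_+-\alpha t\big)_+\qquad\text{for all }i.$$

If $h(y)=0$, it follows that $h(y+td)=0$. Otherwise, since $c_i(y)_+\le h(y)$, the right-hand side is at most $c_i(y)_+\,(1-\alpha t/h(y))_+$. In both cases $h(y+td)\le(h(y)-\alpha t)_+$. Hence $x_s$ is $\theta_s$-improvable for all large $s$, contrary to Lemma 6.3.

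(ii) Let $L$ be a Lipschitz constant of $C$ near $\hat x$. There are two cases.

Suppose first that $h(x_s)\le\eta_s/2$ for infinitely many $s$. For large such $s$, we have $h\le\eta_s/2+3L\delta_s\le\eta_s$ on $B(x_s,3\delta_s)$. If $0\notin\partial f(\hat x)+N_X(\hat x)$, then Lemma 5.1 applied to $f$ shows that these $x_s$ are eventually $\theta_s$-improvable, which is impossible. So (6.1) holds with $\lambda=1$ and $\mu=0$.

Otherwise $h(x_s)>\eta_s/2$ for all large $s$. Pass to a further subsequence along which $C(x_s)_+/h(x_s)$ converges to a unit vector $\hat\mu\ge0$. We claim that

$$0\in\operatorname{co}\big(\partial f(\hat x)\cup\partial(\hat\mu^TC)(\hat x)\big)+N_X(\hat x). \tag{6.2}$$

Suppose not, and apply Lemma 5.1 to $f$ and $\hat\mu^TC$. For large $s$, take $y,d,t$ as in Definition 5.2 with $p=x_s$, and put $y'=y+td$. Then $y'\in X$ and $f(y')\le f(y)-\alpha t$. Also,

$$\|C(y')_+-C(x_s)_+\|\le3L\delta_s=o(h(x_s)).$$

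Thus $h(y')>0$, and $\mu'=C(y')_+/h(y')$ tends to $\hat\mu$ as $s\to\infty$, uniformly in $y,d,t$.

We have $h(y')=\mu'^TC(y')$. Because $\mu'$ is a nonnegative unit vector, we also have $h(y)\ge\mu'^TC(y)$. For large $s$, therefore,

$$h(y')-h(y)\le\mu'^T\big(C(y')-C(y)\big)\le-\alpha t+2Lt\,\|\mu'-\hat\mu\|\le-\alpha t/2.$$

So $x_s$ is $\theta_s$-improvable for all large $s$, contrary to Lemma 6.3. This proves (6.2).

Clarke's sum rule [11, Section 2.3] gives $\partial(\hat\mu^TC)(\hat x)\subset\sum_i\hat\mu_i\partial c_i(\hat x)$. Hence (6.2) yields the inclusion in (6.1) for some $\lambda\in[0,1]$ and $\mu=(1-\lambda)\hat\mu$. If $\mu_i>0$, then $c_i(x_s)>0$ for all large $s$ in the subsequence. Since $c_i(\hat x)\le0$, continuity gives $c_i(\hat x)=0$. ∎

Part (ii) makes the theorem informative for equality constraints, because at most one of the two inequalities representing an equality can receive a positive multiplier. It is a sign condition of the type found in the enhanced Fritz John conditions of Hestenes and of Bertsekas and Ozdaglar; see [7].

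The associated constraint qualification is the following. The point $\hat x$ is *quasinormal* if no nonzero $\mu\ge0$ has both of these properties:

- $0\in\sum_i\mu_i\partial c_i(\hat x)+N_X(\hat x)$;
- some sequence $y_k\to\hat x$ in $X$ satisfies $c_i(y_k)>0$ for all $k$ and all $i$ with $\mu_i>0$.

For smooth equalities and inequalities, quasinormality follows from the Mangasarian-Fromovitz condition.

COROLLARY 6.6. *In the setting of Theorem 6.5*(ii), *suppose that $\hat x$ is quasinormal. Then* (6.1) *holds with $\lambda=1$. Suppose also that $f$ and $C$ are strictly differentiable at $\hat x$, and that $X$ coincides near $\hat x$ with a full dimensional polyhedron. Then $\nabla f(\hat x)^Tv\ge0$ for every $v$ in the contingent cone $T(\Omega\cap X,\hat x)$.*

*Proof.* Quasinormality excludes $\lambda=0$ in Theorem 6.5(ii), so we may divide by $\lambda$. Under the additional assumptions,

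$$-\nabla f(\hat x)=\sum_i\mu_i\nabla c_i(\hat x)+\xi\qquad\text{for some }\xi\in N_X(\hat x).$$

Every $v\in T(\Omega\cap X,\hat x)$ satisfies $\xi^Tv\le0$, and $\nabla c_i(\hat x)^Tv\le0$ for each active $i$. ∎

This is the optimality conclusion of [1, Proposition 6.7]. The hypothesis $T(\Omega\cap X,\hat x)\subset C_f$ on the behavior of the algorithm has been replaced by assumptions on the problem at $\hat x$.

REMARK: One may also place all constraints in $X$ and take $m=0$, provided that $x_0$ is interior to the resulting set. Theorem 6.5(i) then gives $f^\circ(\hat x;v)\ge0$ for every hypertangent $v$. This is the condition that MADS obtains from a dense set of refining directions [2].

## 7. Illustration of the results.

**7.1. A narrow descent cone.** Let $n\ge2$, $X=\mathbb R^n$, $m=0$, $x_0=0$ and $v=(1,\dots,1)^T/\sqrt n$. Consider the 3-Lipschitz function

$$f(x)=\max\big\{-1,\ 2\|x-(v^Tx)v\|-v^Tx\big\}.$$

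Every coordinate step from the origin increases $f$. With coordinate directions and no SEARCH, the algorithm of [1] never moves.

A unit vector $d$ gives descent from the origin only if $v^Td>2/\sqrt5$. For a uniformly distributed $d$, this has probability at most $e^{-2n/5}$ [6, Lemma 2.2]. Polling around the best point in uniformly distributed directions therefore needs at least $e^{2n/5}/2$ evaluations to find any decrease with probability $1/2$.

Now apply Corollary 6.2 with $\delta=1/18$, $\varepsilon=1/4$ and $\eta=h_0=0$. By the last sentence of Corollary 6.1, we may take $f_{\rm low}=-1$ and $f_{\rm up}=1/6$. If $f(p)>-1/2$, then $f>-1$ on $B(p,3\delta)$. Every $\xi\in G(p)$ then has $\xi^Tv=-1$, so $\operatorname{dist}(0,G(p))\ge1$. Consequently Algorithm 4.1 returns a point with $f\le-1/2$, with probability at least $1-\beta$, after $\tilde O(n^6/\beta)$ evaluations.

**7.2. The example of Audet and Dennis.** The problem in [1, Section 7.3] is to minimize $b$ over $(a,b)\in\mathbb R^2$ subject to $a(1-a)-b\le0$. Their algorithm can converge to the origin. There the gradients of the objective and the constraint are $(0,1)^T$ and $(1,-1)^T$. They are linearly independent, so (6.1) fails. By Theorem 6.5, with probability one the origin is not a limit point of $\{x_s\}$.

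**7.3. Discussion.** The directional restriction in [1] can be removed without adding directions, by chaining poll moves within a slightly enlarged level set. Proposition 5.3 shows that such a chain moves into the interior of this set in polynomial time whenever a cone of uniform improvement exists.

The results have limitations. They require a starting point interior to $X$, which MADS does not. They concern the randomly selected outputs of the runs, rather than all incumbents. From an infeasible start, a limit point may be an infeasible stationary point of $h$. The guarantees are probabilistic, although [19, 14] show that a deterministic polynomial bound for Goldstein stationarity is impossible.

Up to logarithms, the dependence on $\delta$ and $\varepsilon$ in Corollary 6.2 matches that obtained with subgradients in [25, 18]. The factor $n^6$ is much larger than the linear factor available for unconstrained problems when function values and arbitrary directions can be used [20]. We do not claim that it is optimal, or that the parameters of Section 2.1 are suitable for computation.

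## REFERENCES

[1] AUDET C. and DENNIS J.E. JR. (2004), "A pattern search filter method for nonlinear programming without derivatives," *SIAM Journal on Optimization* 14, 980–1010. Statement numbers refer to the report version.

[2] AUDET C. and DENNIS J.E. JR. (2006), "Mesh adaptive direct search algorithms for constrained optimization," *SIAM Journal on Optimization* 17, 188–217.

[3] AUDET C. and DENNIS J.E. JR. (2009), "A progressive barrier for derivative-free nonlinear programming," *SIAM Journal on Optimization* 20, 445–472.

[4] AUDET C., DENORME T., DIOUANE Y., LE DIGABEL S. and TRIBES C. (2026), "Adaptive direct search algorithms with relaxable and quantifiable constraints," arXiv:2607.05183.

[5] BALASUBRAMANIAN K., CHEWI S., ERDOGDU M.A., SALIM A. and ZHANG S. (2022), "Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo," *Conference on Learning Theory*.

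[6] BALL K. (1997), "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1–58.

[7] BERTSEKAS D.P. and OZDAGLAR A.E. (2002), "Pseudonormality and a Lagrange multiplier theory for constrained optimization," *Journal of Optimization Theory and Applications* 114, 287–343.

[8] BERTSIMAS D. and VEMPALA S. (2004), "Solving convex programs by random walks," *Journal of the ACM* 51, 540–556.

[9] BRILLI A., CUSTÓDIO A.L., LIUZZI G. and SILVA E.J. (2024), "Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search," arXiv:2407.21634.

[10] CHAYTI E.M., EL BAKKALI T. and SAADI O. (2026), "Nonsmooth nonconvex optimization from noisy comparisons: unbiased gap estimation and the price of preference feedback," arXiv:2602.05622.

[11] CLARKE F.H. (1990), *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia.

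[12] DENNIS J.E. JR., PRICE C.J. and COOPE I.D. (2004), "Direct search methods for nonlinearly constrained optimization using filters and frames," *Optimization and Engineering* 5, 123–144.

[13] DIACONIS P. and SALOFF-COSTE L. (1993), "Comparison theorems for reversible Markov chains," *Annals of Applied Probability* 3, 696–730.

[14] DING Y. and YUAN Y. (2026), "Exponential deterministic query complexity of Goldstein stationarity," arXiv:2609.38082.

[15] DUECK G. (1993), "New optimization heuristics: the great deluge algorithm and the record-to-record travel," *Journal of Computational Physics* 104, 86–92.

[16] FASANO G., LIUZZI G., LUCIDI S. and RINALDI F. (2014), "A linesearch-based derivative-free approach for nonsmooth constrained optimization," *SIAM Journal on Optimization* 24, 959–992.

[17] GOLDSTEIN A.A. (1977), "Optimization of Lipschitz continuous functions," *Mathematical Programming* 13, 14–22.

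[18] GRIMMER B. and JIA Z. (2023), "Goldstein stationarity in Lipschitz constrained optimization," arXiv:2310.03690.

[19] KORNOWSKI G. (2026), "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837.

[20] KORNOWSKI G. and SHAMIR O. (2024), "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *Journal of Machine Learning Research* 25.

[21] LEWIS R.M. and TORCZON V. (2002), "A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds," *SIAM Journal on Optimization* 12, 1075–1089.

[22] LIN T., ZHENG Z. and JORDAN M.I. (2022), "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," arXiv:2209.05045.

[23] NARAYANAN H., RAJARAMAN A. and SRIVASTAVA P. (2023), "Sampling from convex sets with a cold start using multiscale decompositions," *ACM Symposium on Theory of Computing*.

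[24] PALMIERI A., RINALDI F. and SHASHAANI S. (2026), "Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization," arXiv:2607.29408.

[25] ZHANG J., LIN H., JEGELKA S., SRA S. and JADBABAIE A. (2020), "Complexity of finding stationary points of nonconvex nonsmooth functions," *International Conference on Machine Learning*.
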